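# A one-inequality proof of the convexity theorem for the SPREAD constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *SPREAD* constraint links a set of variables to their mean and standard deviation. Its filtering uses the least variance achievable at a given mean when the domains are relaxed to real intervals. Schaus, Deville, Dupont and Régin [1] state that this function of the mean is continuous, differentiable and convex, and that it attains a minimum. We give a self-contained proof from one elementary inequality, with one necessary correction. Continuity, convexity and the existence of a minimum hold for all domains. Differentiability holds if and only if the relaxed domains of the non-fixed variables have an interval as their union.

## 1 Introduction

When work is shared among people or periods, one usually wants the loads to be close to each other. The constraint $SPREAD(X,\mu,\sigma)$ of Pesant and Régin [2] models this by requiring the variables of $X$ to have mean $\mu$ and standard deviation $\sigma$. To filter $\mu$, one must know how the least achievable variance depends on it. Theorem 2 of [1], the main theorem of that paper, describes this dependence.

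The proof in [1] starts from the optimal assignments determined in [2]. It cuts the line at the domain bounds, classifies the variables on each piece, and obtains a quadratic formula per piece. It then matches first derivatives at the junctions, computes second derivatives, and checks signs at both ends. General convex analysis offers another route. Convexity then follows quickly by averaging assignments, while differentiability goes through the existence of Lagrange multipliers, their identification with subgradients, and the unique-subgradient criterion [3, 4]. The proof below needs neither the formulas nor this theory. It uses the expansion of a square and the intermediate and extreme value theorems.

Section 2 recalls the problem and the $v$-centered assignments of [2]. We borrow their definition only. Similar assignments are classical for quadratic knapsack problems [5] and for the variance of interval data [6]. We also give a two-variable instance on which the differentiability asserted in [1] fails. Comparable kinks are known in portfolio theory [7].

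Section 3 contains the proof. Its one lemma is an instance of the sensitivity inequality of Lagrangian duality [3, Section 5.6], so the principle is not new. The simplification is to write down the multiplier and check the inequality directly. This single check gives optimality, convexity and both one-sided derivatives. We obtain each assertion of Theorem 2 of [1] on every instance where it is true.

Section 4 draws the consequences for the filtering of $\mu$ and determines when the minimum is unique. Later work on *SPREAD* treats integer bound consistency [8] and propagation with a variable mean [9, 10]. We have not compared against the full texts of these three papers, and we claim no priority for the counterexample.

## 2 Background

This section fixes the notation, defines the minimization problem, and identifies the obstacle to differentiability.

- The domain of the $i$-th variable of $X$ is relaxed to a real interval $[a_i,b_i]$, for $1\le i\le n$. The variable is *fixed* if $a_i=b_i$.
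- An *assignment* is a vector $x$ with $x_i\in[a_i,b_i]$ for all $i$.
- A vector $y\in\mathbb R^n$ has mean $\bar y=\frac1n\sum_i y_i$ and variance $\operatorname{Var}(y)=\frac1n\sum_i(y_i-\bar y)^2$.
- The means of assignments fill the interval $J=[\underline\mu,\overline\mu]$, where $\underline\mu=\frac1n\sum_i a_i$ and $\overline\mu=\frac1n\sum_i b_i$.

We assume that some variable is not fixed. Otherwise $J$ is a point and there is nothing to prove. At an end of $J$, differentiability is understood as one-sided.

**Definition 1 (Least variance).** *For $\mu\in J$, let $f(\mu)$ be the least variance of an assignment with mean $\mu$.*

The problem $\Pi_1(X,q)$ of [1] minimizes $\sum_i(x_i-q/n)^2$ over the assignments with sum $q$. Hence
$$opt(\Pi_1(X,q))=n\,f(q/n).$$
This rescaling preserves continuity, convexity, the existence of a minimum and the values of one-sided derivatives. We can therefore work with $f$.

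**Definition 2 (Centers).** *For $v\in\mathbb R$, the $v$-centered assignment [2] is the vector $c(v)$ with*
$$c_i(v)=\min\bigl(b_i,\max(a_i,v)\bigr).$$
*Let $g(v)$ be its mean. We call $v$ a* center *of $\mu$ if $g(v)=\mu$.*

The function $g$ is continuous and non-decreasing. It equals $\underline\mu$ for $v\le\min_i a_i$ and $\overline\mu$ for $v\ge\max_i b_i$. By the intermediate value theorem, the centers of any $\mu\in J$ form a non-empty closed interval. This interval has a largest element $v^+(\mu)$ if $\mu<\overline\mu$, and a smallest element $v^-(\mu)$ if $\mu>\underline\mu$.

**Definition 3 (Gaps).** *Let $U$ be the union of the intervals $[a_i,b_i]$ with $a_i<b_i$. A* gap *is a bounded connected component of $\mathbb R\setminus U$.*

Thus there is no gap exactly when $U$ is an interval.

*Example 1 (A gap destroys differentiability).* Take the domains $[0,1]$ and $[2,3]$, so that $q\in[2,4]$. The objective of $\Pi_1(X,q)$ is $(x_2-x_1)^2/2$. We have
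$$x_2-x_1=2x_2-q\ge 4-q\qquad\text{and}\qquad x_2-x_1=q-2x_1\ge q-2 .$$
The first bound is attained by $(q-2,2)$ when $q\le3$, and the second by $(1,q-1)$ when $q\ge3$. Hence
$$opt(\Pi_1(X,q))=\tfrac12\bigl(1+|q-3|\bigr)^2,$$
which is not differentiable at $q=3$.

Theorem 2 of [1] therefore cannot hold exactly as printed. Its proof divides by the number $m$ of domains containing the interval between two consecutive bounds, and here $m=0$ on $[1,2]$. When $m>0$ on all such intervals, $U=[\min_i a_i,\max_i b_i]$ and there is no gap.

## 3 Study of the least variance

We show that every center of $\mu$ gives a line lying below the graph of $f$ and touching it at $\mu$. The theorem is then read off from these lines.

**Lemma 1 (Supporting line).** *If $v$ is a center of $\mu$, then $f(\mu)=\operatorname{Var}(c(v))$ and*
$$f(\nu)\ \ge\ f(\mu)+2(v-\mu)(\nu-\mu)\qquad\text{for all }\nu\in J. \tag{1}$$

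*Proof.* Put $c=c(v)$, and write any assignment of mean $\nu$ as $c+d$, so that $\bar d=\nu-\mu$. Expanding the square gives $\operatorname{Var}(c+d)=\operatorname{Var}(c)+\operatorname{Var}(d)+\frac2n\sum_i(c_i-\mu)d_i$. Splitting $c_i-\mu=(v-\mu)+(c_i-v)$, we get
$$\operatorname{Var}(c+d)=\operatorname{Var}(c)+2(v-\mu)(\nu-\mu)+\operatorname{Var}(d)+\frac2n\sum_i(c_i-v)\,d_i. \tag{2}$$
If $c_i>v$ then $c_i=a_i$, so $d_i\ge0$. If $c_i<v$ then $c_i=b_i$, so $d_i\le0$. The last two terms of (2) are therefore non-negative. Taking $\nu=\mu$ shows that $f(\mu)=\operatorname{Var}(c)$, and an arbitrary $\nu$ then gives (1). □

**Theorem 1 (Shape of the least variance).** *For any domains $[a_i,b_i]$, not all reduced to a point, $f$ is convex and continuous on $J$ and attains its minimum. Its one-sided derivatives are*
$$f'_+(\mu)=2\bigl(v^+(\mu)-\mu\bigr)\quad(\mu<\overline\mu),\qquad f'_-(\mu)=2\bigl(v^-(\mu)-\mu\bigr)\quad(\mu>\underline\mu). \tag{3}$$
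*It is differentiable on $J$ if and only if there is no gap. More precisely, it has exactly one point of non-differentiability per gap, where the slope jumps by twice the length of the gap.*

*Proof.*

1. *Convexity.* Every $\mu\in J$ has a center, and (1) is an equality at $\nu=\mu$. So $f$ is the pointwise maximum of a family of affine functions, and is convex.

2. *Derivatives, continuity and minimum.* Let $\mu<\nu$ have centers $v$ and $w$. Applying (1) at each of the two points gives
$$2(v-\mu)\ \le\ \frac{f(\nu)-f(\mu)}{\nu-\mu}\ \le\ 2(w-\nu).$$
Choose $v=v^+(\mu)$. For every $\varepsilon>0$ we have $g(v+\varepsilon)>\mu$, and $\mu<\nu<g(v+\varepsilon)$ forces $v<w<v+\varepsilon$. Thus $w\to v$ as $\nu\downarrow\mu$, which proves the first formula of (3). The second is symmetric. Since its one-sided derivatives are finite, $f$ is continuous, and so it attains its minimum on the compact interval $J$.

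3. *Gaps.* By (3), $f$ fails to be differentiable exactly at the interior points of $J$ that have more than one center. For $v<w$, the difference $c_i(w)-c_i(v)$ is the length of $[v,w]\cap[a_i,b_i]$. Hence $g(v)=g(w)$ if and only if $(v,w)$ misses $U$. So the sets of centers with more than one element are the closures of the components of $\mathbb R\setminus U$. The two unbounded components correspond to $\underline\mu$ and $\overline\mu$. The others are the gaps, and (3) gives the jump at each. □

The proof in [1] also records that the derivative is continuous and gives its signs at the two ends. Both facts can be read from (3). Without gaps, $g$ restricts to a continuous increasing bijection from $U$ to $J$, so $f'(\mu)=2(g^{-1}(\mu)-\mu)$ is continuous. If moreover $U=[\min_i a_i,\max_i b_i]$, as that proof requires, then
$$f'(\underline\mu)=2(\min_i a_i-\underline\mu)\le0\qquad\text{and}\qquad f'(\overline\mu)=2(\max_i b_i-\overline\mu)\ge0 .$$

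*Example 2 (Reading off the derivative).* The running example of [1] has domains $[1,3]$, $[2,6]$ and $[3,9]$, with no gap. The derivative of $opt(\Pi_1(X,q))$ is $2(v-q/3)$, where $v\in[1,9]$ solves $q=3g(v)$.

| range of $v$ | $q=3g(v)$ | range of $q$ | derivative |
|---|---|---|---|
| $[1,2]$ | $v+5$ | $[6,7]$ | $(4q-30)/3$ |
| $[2,6]$ | $2v+3$ | $[7,15]$ | $(q-9)/3$ |
| $[6,9]$ | $v+9$ | $[15,18]$ | $(4q-54)/3$ |

The derivative vanishes only at $q=9$, where the minimum is attained.

## 4 Consequences for the propagation to $\mu$

We now return to the constraint. Given an upper bound $\sigma^{\max}$ on the standard deviation, every mean with $f(\mu)>(\sigma^{\max})^2$ can be removed. Since $f$ is convex and continuous, the remaining means form a closed interval, possibly empty. This is the property on which Section 5 of [1] relies, and it holds with or without gaps.

Lemma 1 also filters directly. For any real $v$, the mean $\mu$ of every solution satisfies the linear inequality
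$$\operatorname{Var}(c(v))+2\bigl(v-g(v)\bigr)\bigl(\mu-g(v)\bigr)\ \le\ (\sigma^{\max})^2. \tag{4}$$

*Example 3 (Filtering with one line).* Keep the domains of Example 2 and let $3(\sigma^{\max})^2=8$. For $v=7$ we have $c(v)=(3,6,7)$. Multiplied by $3$, inequality (4) reads $\frac{26}3+\frac{10}3(q-16)\le8$, that is, $q\le15.8$. The exact bound for the relaxed problem, computed in [1], is about $15.79$.

Theorem 2 of [1] asserts only that a minimum exists, but the text around it speaks of one global minimum. Identity (2) tells us when the minimizing mean is unique.

**Corollary 1 (Uniqueness of the best mean).** *The function $f$ has a unique minimizer if and only if the relaxed domains have at most one point in common.*

*Proof.* Every point common to all the domains is a zero of $f$, hence a minimizer. So two common points give two minimizers.

Conversely, the continuous map $g$ sends $J$ into $J$, so it has a fixed point $\mu$. By (1) with $v=\mu$, this point is a minimizer. Suppose that $\nu\ne\mu$ is another. Put $c=c(\mu)$ and let $c+d$ be an optimal assignment with mean $\nu$. Then (2) forces $\operatorname{Var}(d)=0$ and $(c_i-\mu)d_i=0$ for all $i$. The first condition gives $d_i=\nu-\mu\neq0$, and the second then gives $c_i=\mu$. So every domain contains both $\mu$ and $\nu$. □

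## 5 Conclusion

We have derived the shape of the least variance over interval domains from one inequality: a center $v$ of the mean $\mu$ gives a supporting line of slope $2(v-\mu)$. Convexity, continuity and the existence of a minimum follow for all domains, with no piecewise formula and no prior description of the optimal assignments. The same inequality shows that the differentiability asserted in [1] holds exactly when there is no gap.
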